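# A square-root law for the representation of task rules in networks with randomly connected neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigotti et al. (2010) showed that randomly connected neurons (RCNs) allow an attractor network to execute any scheme of mental states and event-driven transitions. In their simulations, the number of neurons grew linearly with the number P of states and transitions. We prove that O(√(P log P)) neurons suffice in discrete time, provided that the state patterns may be chosen and that each transition starts from an attractor and takes two updates. One draw of the RCNs serves all schemes of this size, and the task-dependent synapses are binary. Every attractor corrects all perturbations of a small fixed fraction of the recurrent neurons. The order √(P log P) is optimal for parameters of bounded precision. We also study transitions that take one update and tolerate t faults per update. For bounded in-degree, patterns fixed in advance and integer synapses of bounded mean size, these cost Θ(√(Pt log(2P/t))) neurons in the worst case.

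## INTRODUCTION

The right response to an event often depends on the rule in effect. Rigotti et al. (2010) modeled such behavior with a recurrent network whose attractors represent mental states, and in which events cause transitions between attractors. Context dependence generally makes the constraints on the synapses non-linearly separable. They removed this obstacle by adding RCNs, which mix the state and the event through fixed Gaussian weights.

Their main quantitative result concerns the size of the network. They calculated that an RCN resolves one context dependence with probability 1/3 for uncorrelated patterns. They then found numerically that the total number of neurons is proportional to the number P of conditions when the basins of attraction have a fixed relative size. A linear bound is now rigorous for the underlying separability problem: O(P) random threshold units can fit arbitrary targets on P angularly separated inputs, and fewer than P cannot (Becchetti et al., 2026).

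A scheme, however, is described by O(P log P) bits, whereas a network of linear size has order P² synapses. Can a network whose mixing layer is random use its synapses efficiently?

We show that it can. Far fewer than P RCNs suffice to single out any *small* set of conditions, and any scheme can be divided into such sets. With suitably chosen state patterns, and one intermediate pattern per transition, the network shrinks to O(√(P log P)) neurons and keeps basins proportional to its size. We also prove that both provisos matter. Independent random patterns (at bounded precision) and one-update transitions (with patterns fixed in advance) each bring back a linear cost.

## RESULTS

### Schemes, networks and basins of attraction

A *scheme* consists of m mental states and r transitions (μ,e) → δ(μ,e). The symbol e = 0 stands for the absence of events, and δ(μ,0) = μ. The P = m + r pairs on which δ is defined are the *conditions*. Events are numbered within 1,…,P. The *in-degree* of a state is the number of conditions leading to it.

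The network has n recurrent neurons with activity x ∈ {0,1}ⁿ, N RCNs, and one external neuron for each e. As in Rigotti et al. (2010), its size is M = n + N. The response of RCN j is

$$\eta_j(x,e)=\operatorname{sign}\Big(\sum_i K_{ji}x_i+\sigma K^x_{je}\Big),$$

where all the K's are independent standard Gaussians and σ is a gain. The RCNs therefore have coding level 1/2. One update replaces x by

$$F_e(x)_i=\Theta\Big(\sum_j J^{\rm rcn}_{ij}\eta_j(x,e)+\sum_l J^{r}_{il}x_l+J^x_{ie}-\theta_i\Big),$$

where Θ(u) is 1 for u > 0 and 0 otherwise.

The network *implements the scheme in k updates* if the states have distinct patterns ξ^μ such that F₀(ξ^μ) = ξ^μ and, for every transition,

$$F_0^{\,k-1}F_e(\xi^\mu)=\xi^{\delta(\mu,e)}.$$

A fixed point has a *basin of radius t* if every pattern within Hamming distance t converges to it under F₀. The letters C and c denote positive constants that may change from line to line.

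### The number of neurons grows as the square root of the number of conditions

Our construction gives each state two labels, each with q possible values. The labels are stored in two separate memory populations, so that O(q) neurons hold q² attractors.

An event silences the memory and activates two *transition neurons*, which write the labels of the next state at the following update. There are 4q transition neurons, and each responds to at most ⌈P/q⌉ conditions. The central estimate is that O(s log P) RCNs allow *every* set of at most s conditions to be read out with binary synapses (Lemmas 2 and 3 in the Appendix).

**Theorem 1.** *Fix ρ₀ < 1/2, on which the constants may depend. Let P ≥ 3, let q be an integer with √P ≤ q ≤ P, and let N ≥ C(P/q) log P. There is a random network with n ≤ Cq recurrent neurons and N RCNs, together with P patterns, all drawn without reference to any scheme, such that the following holds with probability at least 1 − C/P.*

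*Every scheme with at most P conditions can be implemented in two updates by choosing only the values of synapses restricted to ±1. In each of these implementations:*

1. *Every state has a basin of radius q ≥ cn. Within this radius, each update without an event divides the distance to the attractor by at least 4.*
2. *If the neurons of a state pattern are flipped independently with probability ρ ≤ ρ₀, the network returns to that pattern with probability at least 1 − 2exp(−q/2).*

The choice q = ⌈√(P log P)⌉ gives

$$M=O\big(\sqrt{P\log P}\big).$$

There is no restriction on in-degrees. Property 2 is the kind of robustness tested by Rigotti et al. (2010), and Property 1 is its worst-case counterpart.

When q ≥ m, the state patterns on the memory neurons are independent and uniformly random, as in their benchmark. For such patterns the theorem gives M = O(m + √(P log P)). This is smaller than the linear estimate whenever transitions greatly outnumber states.

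### The square root cannot be improved

A *permutation scheme* has a single event, which permutes the states.

**Theorem 2.** *Let m ≥ 3 and k ≥ 2.*

*(a) Suppose that a network implements all schemes with m states and two events, in any number of updates and with any patterns. If each synapse and threshold ranges over at most k values, then M ≥ c√(m log m / log k).*

*(b) Suppose that the patterns and RCNs are fixed, and that all permutation schemes can be implemented in two updates with arbitrary real weights. Then nM ≥ cm.*

*(c) Fix the RCNs, and restrict every other parameter to k given values. Draw m patterns independently and uniformly on a given set of at least t recurrent neurons, with the others silent. If, with probability at least 1/2, all the patterns can be given basins of radius t, then n(M+2) log₂k ≥ mt − 1.*

The schemes in (a) have P ≤ 3m, so Theorem 1 has the optimal order at bounded precision. By (b), real weights could save at most a factor of order √(log P) in its setting. By (c), independent patterns with basins proportional to n force M ≥ cm at bounded precision.

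### What does it cost to complete a transition in one update?

The original prescription imposes each transition in a single update. We now adopt this requirement, and also allow the state to be corrupted when the event arrives. For an integer ℓ ≥ 1, consider the property

$$\operatorname{dist}(x,\xi^\mu)<2\ell\ \Longrightarrow\ \operatorname{dist}\big(F_e(x),\xi^{\delta(\mu,e)}\big)<\ell\quad\text{for every condition }(\mu,e). \tag{R$_\ell$}$$

Under (R_t), the network stays within distance 2t of the correct pattern indefinitely, even if an adversary flips t recurrent neurons after each update. If (R_ℓ) holds for all ℓ ≤ t, the scheme is implemented exactly in one update, with basins of radius at least t.

**Theorem 3.** *Fix a scheme with P conditions and in-degrees at most d. Let t ≥ 1 be an integer, w the least power of two with w ≥ 2¹²t, and n ≥ 4√P a multiple of 4w. Suppose that*

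$$N\ \ge\ n+C\,t\,(d+P/n)\log(n/t). \tag{1}$$

*There are patterns at mutual distances at least 4t such that, with probability at least 1 − C/n, the one-update network of the Methods satisfies (R_t). Its plastic synapses are integers, of mean absolute value at most C on each neuron. If log(n/t) is replaced by log n in (1), then (R_ℓ) holds for all ℓ ≤ t.*

**Theorem 4.** *Fix m ≥ 4 patterns at mutual distances at least 4t, where t > 0. Fix also any N binary hidden neurons, random or designed. Suppose that for at least half of the permutations π there are weights with dist(F₁(ξ^μ), ξ^{π(μ)}) < t for all μ. Then*

$$M\ge c\,m\,t/n .$$

*If the recurrent and hidden inputs of each recurrent neuron have integer weights of mean absolute value at most J̄, then*

$$M\ge c_{\bar J}\;m\,(t/n)\log(n/t).$$

For bounded d and 1 ≤ t ≤ P, optimizing n in Theorem 3 gives

$$M=O\Big(\sqrt{Pt\log(2P/t)}\Big). \tag{2}$$

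Theorem 4 shows that this order is optimal for patterns fixed in advance and integer weights of bounded mean size. For t ≤ P^{1−ε}, the same order is attained with exact fixed points, with a constant depending on ε.

The square-root law therefore survives the one-update requirement when t is bounded. If instead the basins have radius proportional to n, the patterns must lie at distances proportional to n, and Theorem 4 forces M ≥ cP even with real weights. The second update in Theorem 1 is thus necessary.

## DISCUSSION

### Other results on randomly connected neurons

Barak et al. (2013) studied the dimensionality and noise tolerance of RCN representations. Becchetti et al. (2026) proved that a layer of linear width reaches full rank. Theorem 1 works far below full rank. That a neuron can handle more inputs when it rarely fires goes back to Gardner (1988), and appears in geometry as the neighborliness of random polytopes (Donoho and Tanner, 2005). The difficulty here is that the responses of an RCN to conditions sharing a label or an event are strongly dependent. Lemma 2 deals with this dependence. Lemma 3 follows the empirical process approach of Mendelson (2015).

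Two feed-forward results are close to ours. Hänni et al. (2024) observed that a small random layer makes all pairwise conjunctions of sparse inputs approximately readable. Nichani et al. (2024) stored a number of associations proportional to the number of parameters, up to logarithmic factors, using an arg-max decoder. The Hermite readout in Theorem 3 adapts an idea described in their paper. In our setting the decoding is done by threshold neurons that are included in the count, the perturbations are adversarial, and the logarithms are sharp.

### Other approaches based on designed circuits

Fully designed networks simulate an m-state automaton with binary input using O(m^{3/4}) neurons (Alon et al., 1991). With several steps per symbol, O(√m) neurons suffice (Indyk, 1995; Horne and Hush, 1996), or O(√(m log m)) with weights ±1 (Horne and Hush, 1996). Two-label codes and the counting argument of Theorem 2(a) come from this literature. We do not lower these counts. Theorem 1 attains the last of them with a random mixing layer shared by all tasks, and adds basins proportional to the size of the network.

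Transition neurons appear in Rutishauser and Douglas (2009), and our memory populations use the projection rule of Personnaz et al. (1985). Cotteret et al. (2024) found a nearly quadratic capacity in simulations of state machines with sparse codes and a different transition mechanism.

### Limits of the results

The dynamics is synchronous, each event lasts one update, and the external patterns are orthogonal. Theorem 1 does not protect a transition against faults while it is under way. Theorem 3 does, but it applies to each scheme separately, and its exact version can lose a logarithmic factor when t = P^{1−o(1)}. The constants are large, so we claim no advantage at the sizes simulated by Rigotti et al. (2010).

### Conclusion

Random connectivity does not itself impose a linear cost. With structured state patterns and two-update transitions, a single population of RCNs supports all schemes of a given size at the smallest order that bounded precision allows.

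## METHODS: DETAILS OF THE MODEL

Number the states μ = 0, 1, … and give them the labels

$$a(\mu)=\mu \bmod q,\qquad b(\mu)=(\mu+\lfloor\mu/q\rfloor)\bmod q. \tag{3}$$

These pairs are distinct for μ < q². Each run of states jq,…,jq+q−1 uses every first label once and every second label once.

### The two-update network

The recurrent neurons form two halves, one for each label. We describe the first; the second is an independent copy that uses b in place of a. A half has L = Aq memory neurons and 2q transition neurons, where A is a large integer depending on ρ₀. The gain is σ = √L.

**Patterns.** Draw an L × q matrix Ξ of independent uniform signs. Label a is represented by the memory pattern c_a = (**1** + Ξ_a)/2, where Ξ_a is column a. The transition neurons are silent in all state patterns.

**Fixed connections.** Put

$$B=[\Xi,\mathbf 1],\qquad \Pi=[\Xi,0]\,(B^{T}B)^{-1}B^{T}.$$

Then Π**1** = 0 and Πc_a = Ξ_a/2. The memory neurons have threshold 0 and mutual connections ΛΠ, with Λ = 8q/(1−2ρ₀).

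Every event e ≠ 0 inhibits the memory neurons, and e = 0 inhibits the transition neurons. In both cases the inhibition is stronger than all other inputs combined. The transition neurons have threshold Nγ/2, where γ = κ₀/√s, s = ⌈P/q⌉, and κ₀ is the constant of Lemma 2.

**Task-dependent connections.** For each a, divide the transitions whose target has first label a into as few groups of size at most s as possible. There are at most q + P/s ≤ 2q groups. Assign one transition neuron to each group, and assign the empty group and any label to the remaining ones.

A transition neuron with label a projects to the memory of its half with weights Ξ_a. It receives from the RCNs the ±1 weights that Lemma 3 provides for its group. All other plastic connections are zero.

### The one-update network

Put q = n/4 and σ = √w. Order the states by decreasing in-degree, breaking ties by index, and apply (3). The in-degree of a state is at most the average over the preceding run. Hence at most d + P/q conditions have a target with any given first label, and likewise for the second.

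**Patterns.** Let u_a be the rows of a q × q block-diagonal matrix whose blocks are w × w Hadamard matrices. They are orthogonal, with squared norm w. Put

$$y^\mu=(u_{a(\mu)},u_{b(\mu)})\in\{0,\pm1\}^{2q}.$$

Each coordinate i has two neurons, (i,+) and (i,−), and we write x = (x⁺, x⁻). In ξ^μ, neuron (i,±) is active when y_i^μ = ±1. Each pattern has 2w active neurons, and distinct patterns lie at distance at least w.

**Weights.** Write the response of an RCN as sign⟨K,v⟩, where v = (x, √w **1**_e) and **1**_e is the indicator of e. The input space contains the orthonormal vectors

$$\mathbf a_a=\frac{((u_a,0),(-u_a,0),0)}{\sqrt{2w}},\qquad \mathbf b_b=\frac{((0,u_b),(0,-u_b),0)}{\sqrt{2w}},\qquad \mathbf h_e=(0,0,\mathbf 1_e).$$

For each condition define

$$\psi_{\mu e}(K)=\tfrac12\big(\langle K,\mathbf a_{a(\mu)}\rangle^2-1\big)\big(\langle K,\mathbf b_{b(\mu)}\rangle^2-1\big)\langle K,\mathbf h_e\rangle .$$

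These functions are orthonormal under the Gaussian law. Put

$$\kappa=\frac{3}{4\cdot3^{5/2}\sqrt{2\pi}},\qquad Y(K)=\frac1\kappa\sum_{(\mu,e)}\psi_{\mu e}(K)\,y^{\delta(\mu,e)},\qquad S=\frac{2w(d+P/q)}{\kappa^2}.$$

For RCN j, round each coordinate of Y(K_j)/√S to a neighboring integer, independently and without bias. Call the result V_j. Neuron (i,±) receives the weight ±V_{ij} from RCN j, has no other inputs, and has threshold N/(2√S). It therefore fires when ±f_i > 1/2, where

$$f(x,e)=\frac{\sqrt S}{N}\sum_j V_j\,\eta_j(x,e).$$

## APPENDIX

We use the inequalities of Hoeffding, Bernstein and McDiarmid, and Rademacher symmetrization and contraction (Boucheron et al., 2013). We also use three published results.

**(F1)** A polynomial X of degree k in independent uniform signs, or in independent standard Gaussians, satisfies ‖X‖_p ≤ (p−1)^{k/2}‖X‖₂ for p ≥ 2 (O'Donnell, 2014, Chapters 9 and 11).

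**(F2)** With probability at least 1 − 2exp(−u²), all singular values of an ℓ × D matrix of independent uniform signs lie within C(√D + u) of √ℓ (Vershynin, 2018, Theorem 4.6.1).

**(F3)** Let X₁,…,X_N be independent copies of a centered vector in ℝ^D with identity covariance, where N ≥ 2D. Suppose that ‖X_j‖ ≤ C₀√D, and that E⟨X_j,z⟩⁶ ≤ C₀ for all unit z. Then, with probability at least 1 − 1/D, we have Σ_j⟨X_j,z⟩² ≤ C(C₀)N for all unit z (Tikhomirov, 2018, Corollary 2).

### The memory populations suppress sparse errors

**Lemma 1.** *For A large enough, the following holds with probability at least 1 − 4exp(−q). The singular values of B lie in [√L/2, 2√L], and every Δ with at most q nonzero entries satisfies*

$$\max\big(\|\Pi\Delta\|,\|\Pi^T\Delta\|\big)\le\varepsilon\|\Delta\|,\qquad \varepsilon=C\sqrt{(\log A)/A}.$$

*Proof.* Multiplying the rows of B by independent signs makes all its entries independent, and preserves the singular values of every set of rows. The first claim is then (F2) with u² = q.

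There are at most (3A)^q sets T of q rows. By (F2) with u² = 2q log(3A), all the corresponding submatrices satisfy ‖B_T‖ ≤ C√(q log A), except with probability 2exp(−q). For Δ supported on T, both norms in the statement are at most 2√L·(4/L)·‖B_T‖‖Δ‖. ∎

We fix A so large that

$$\varepsilon\le\tfrac18,\qquad \frac{(1-2\rho_0)^2}{8\varepsilon^2}\ge1+\log(12A). \tag{4}$$

### Estimating the number of RCNs for sparse readouts

Fix matrices Ξ satisfying Lemma 1 in both halves. Let 𝒳 be the set of triples p = (a,b,e) with 1 ≤ e ≤ P, so that |𝒳| ≤ P³. Let η ∈ {±1}^𝒳 list the responses of one RCN to the state pattern with labels (a,b) in the presence of e.

**Lemma 2.** *There is an absolute constant κ₀ ∈ (0,1] such that E|⟨α,η⟩| ≥ κ₀‖α‖₂ for all α ∈ ℝ^𝒳.*

The proof extends the criterion of Rigotti et al. (2010), an odd number of responses among four inputs, to the eight corners of a cube.

*Proof.* Lemma 1 gives ‖Σ_a z_a c_a‖ ≥ √L‖z‖/4. Multiply all currents to the RCN by 4/√L. The currents due to the first label, the second label and the event are then three independent Gaussian vectors, each with covariance at least the identity. Hence, jointly in p and in distribution,

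$$\eta_p=\operatorname{sign}(I_p+g_a+g'_b+g''_e).$$

Here the g's are independent standard Gaussians, independent of the centered Gaussian vector (I_p), and Var I_p ≤ 48.

Take two independent copies of every g, keep the same I_p, and set

$$D_p=\sum_{i,j,k\in\{0,1\}}(-1)^{i+j+k}\operatorname{sign}\big(I_p+g_{a,i}+g'_{b,j}+g''_{e,k}\big).$$

The triangle inequality gives E|Σα_pD_p| ≤ 8E|⟨α,η⟩|.

Exchanging the two copies of one variable reverses the sign of exactly those D_p that involve it. Thus Σα_pD_p has the same law as Σα_pD_pζ_aζ′_bζ″_e, where the ζ's are fresh independent signs. Given the D_p, this is a polynomial X of degree 3 whose monomials are distinct. By Hölder's inequality and (F1),

$$\|X\|_1\ge\|X\|_2^3/\|X\|_4^2\ge\|X\|_2/27.$$

Averaging over the D_p and using the convexity of the Euclidean norm, we obtain

$$8\,\mathbb E|\langle\alpha,\eta\rangle|\ \ge\ \frac1{27}\,\mathbb E\Big(\sum_p\alpha_p^2D_p^2\Big)^{1/2}\ \ge\ \frac1{27}\Big(\sum_p\alpha_p^2(\mathbb E|D_p|)^2\Big)^{1/2}.$$

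It remains to bound E|D_p| from below. With probability at least 1/2, |I_p| ≤ 10. Given any such value, the following event has probability at least c: the three copies with index 1 lie in −I_p/3 + (0,1), and the three with index 0 lie in −I_p/3 + (−3,−2). On this event exactly one corner is positive, so |D_p| = 2. ∎

**Lemma 3.** *Let γ = κ₀/√s and N ≥ Cs log(2|𝒳|). With probability at least 1 − exp(−Nγ²/128), every set G ⊂ 𝒳 with |G| ≤ s has weights J_j ∈ {±1} such that*

$$\Big|\frac1N\sum_jJ_j\eta_{jp}-\gamma\,\mathbf 1_G(p)\Big|\le\frac\gamma4\qquad\text{for all }p\in\mathcal X.$$

*Proof.* Put

$$Z=\sup_{\|\alpha\|_1\le1}\Big(\mathbb E|\langle\alpha,\eta\rangle|-\frac1N\sum_j|\langle\alpha,\eta_j\rangle|\Big).$$

With independent signs ζ_j, symmetrization and contraction give

$$\mathbb EZ\le2\,\mathbb E\Big\|\frac1N\sum_j\zeta_j\eta_j\Big\|_\infty\le2\sqrt{2\log(2|\mathcal X|)/N}\le\gamma/16 .$$

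Changing one RCN changes Z by at most 1/N. By McDiarmid's inequality, Z ≤ γ/8 with the stated probability. This event does not involve G.

Consider the compact convex set

$$\Big\{\frac1N\sum_jJ_j\eta_j+z:\ J\in[-1,1]^N,\ \|z\|_\infty\le\gamma/8\Big\}.$$

Its support function at α is N⁻¹Σ_j|⟨α,η_j⟩| + (γ/8)‖α‖₁. When Z ≤ γ/8, this is at least κ₀‖α‖₂ by Lemma 2. The set therefore contains the Euclidean ball of radius κ₀, and in particular γ**1**_G.

Round the resulting J_j to ±1, independently and without bias. The probability that some coordinate moves by more than γ/8 is at most 2|𝒳|exp(−Nγ²/128) < 1. Hence a suitable rounding exists. ∎

### Proof of Theorem 1

Lemma 1 for both halves and Lemma 3 hold together with probability at least 1 − C/P. Assume that they do, and take any scheme.

*Transitions.* Apply e ≠ 0 to ξ^μ, where (μ,e) is a condition. The memory neurons are silenced. A transition neuron receives at least 3Nγ/4 if (μ,e) belongs to its group, and at most Nγ/4 otherwise. Exactly one fires in each half.

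At the next update, with e = 0, the transition neurons are silenced and the silent memory contributes no current. The first half of the memory receives exactly Ξ_a, where a is the first label of δ(μ,e), and takes the value c_a. The second half does likewise.

*Basins.* Under F₀ the transition neurons become silent from any initial pattern. Whatever their initial values, they contribute at most 2q in absolute value to a memory neuron.

Suppose that one half of the memory equals c_a + Δ, with ℓ ≤ q errors. Its recurrent current is Λ(Ξ_a/2 + ΠΔ). Since Λ/4 ≥ 2q, neuron i is correct after the update unless |(ΠΔ)_i| ≥ 1/4. By Lemma 1 and (4), there are at most 16ε²ℓ ≤ ℓ/4 such neurons. This proves Property 1, and the case ℓ = 0 shows that the patterns are fixed points.

*Random perturbations.* Let x be one half of the memory after independent flips with probability ρ. Then Ex = (1−2ρ)c_a + ρ**1**, so Π Ex = (1−2ρ)Ξ_a/2. By the choice of Λ, neuron i is correct after one update unless |(Π(x−Ex))_i| ≥ (1−2ρ)/4.

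Put ℓ = ⌊q/2⌋ + 1. If at least ℓ neurons are wrong, some ζ ∈ {0,±1}^L with ℓ nonzero entries satisfies

$$\langle\Pi^T\zeta,\ x-\mathbb Ex\rangle\ge\ell(1-2\rho)/4 .$$

Since ‖Πᵀζ‖² ≤ ε²ℓ, Hoeffding's inequality bounds the probability of this by exp(−ℓ(1−2ρ)²/(8ε²)). There are at most (12A)^ℓ choices of ζ, so by (4) the total is at most exp(−q/2). Outside this event for the two halves, at most q errors remain, and Property 1 applies. ∎

### Proof of Theorem 2

(a) Let event 1 act as a fixed cycle through the states, and event 2 as an arbitrary permutation π. The network and the pattern of one state determine all the other patterns: apply event 1, wait for a fixed point, and repeat. They then determine π. At most M(M+4) parameters are involved, so 2ⁿk^{M(M+4)} ≥ m!.

(b) By Sauer's lemma, threshold functions of M variables have at most (m+1)^{M+1} restrictions to any m inputs. Apply this to each of the n neurons at the first update and then, given the outcome, at the second. This gives (m+1)^{2n(M+1)} ≥ m!.

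(c) The patterns are drawn from a subcube. For a given map F₀, the fixed points in this subcube with basins of radius t have disjoint balls of that radius. Each ball contains at least 2^t points of the subcube. All m patterns are therefore such fixed points with probability at most 2^{−mt}. There are at most k^{n(M+2)} maps F₀, and a union bound gives the claim. ∎

### Mean and fluctuations of the current in the one-update network

**Lemma 4.** *If (μ,e) is a condition and dist(x,ξ^μ) < 2t, then ‖Ef(x,e) − y^{δ(μ,e)}‖_∞ ≤ 1/4.*

*Proof.* Let Z = ⟨K,v⟩/‖v‖, and let g₁, g₂, g₃ be orthonormal projections of K whose correlations with Z are r₁, r₂, r₃. The generating function of the Hermite polynomials gives

$$\mathbb E\big[(g_1^2-1)(g_2^2-1)g_3\mid Z\big]=r_1^2r_2^2r_3\,(Z^5-10Z^3+15Z).$$

Also, E[(Z⁵−10Z³+15Z) sign Z] = 6/√(2π).

Write x⁺ − x⁻ = (z¹,z²), and put α_a = ⟨u_a,z¹⟩/w and β_b = ⟨u_b,z²⟩/w. Conditions with an event other than e have r₃ = 0. Since the rounding is unbiased,

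$$\mathbb Ef(x,e)=\Big(\frac{3w}{\|v\|^2}\Big)^{5/2}\sum_{\nu:\ (\nu,e)\text{ a condition}}\alpha_{a(\nu)}^2\,\beta_{b(\nu)}^2\;y^{\delta(\nu,e)} .$$

We have dist(x,ξ^μ) ≤ 2⁻¹¹w. Hence the prefactor is within 0.001 of 1, and ‖x⁺ − x⁻ − y^μ‖² ≤ 2⁻¹⁰w. The vectors α and β are thus within Euclidean distance 1/32 of the indicators of a(μ) and b(μ).

It follows that the array (α_a²β_b²), multiplied by the prefactor, is within ℓ¹ distance 1.001·(33/32)⁴ − 1 < 1/4 of the indicator of (a(μ),b(μ)). The claim follows because the label pairs are distinct and ‖y^ν‖_∞ ≤ 1. ∎

For a unit vector z, orthonormality of the ψ's and the bound d + P/q on each label give

$$\mathbb E\langle Y,z\rangle^2=\kappa^{-2}\sum_{(\mu,e)}\langle y^{\delta(\mu,e)},z\rangle^2\le S.$$

Applying (F1) to Y and Hoeffding's inequality to the rounding errors, we obtain

$$\|\langle V_j,z\rangle\|_p\le Cp^{5/2}\qquad(p\ge2). \tag{5}$$

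These tails are too heavy for a direct union bound over perturbations. The next lemma restores Gaussian bounds on a single event.

**Lemma 5.** *Let V₁,…,V_N be independent copies of a vector in ℝ^D satisfying (5), with N ≥ 2D. There is an event 𝒢 of probability at least 1 − C/D on which Σ_j|V_{ij}| ≤ CN for every i. Moreover, let η_j be any signs such that the pairs (V_j,η_j) are independent and identically distributed. Then for every unit z and 0 < τ ≤ 1,*

$$\mathbb P\Big(\mathcal G\cap\Big\{\Big|\frac1N\sum_j\eta_j\langle V_j,z\rangle-\mathbb E\,\eta_1\langle V_1,z\rangle\Big|\ge\tau\Big\}\Big)\le3\exp(-cN\tau^2).$$

*Proof.* Put ω_j = max(1, ‖V_j‖/√D). Let 𝒢 be the event that

$$\sum_j\omega_j^{12}\le CN\qquad\text{and}\qquad\sum_j\frac{\langle V_j,z\rangle^2}{\omega_j^2}\le CN\ \text{ for all unit }z. \tag{6}$$

By (5) and Minkowski's inequality, Eω_j²⁴ ≤ C. The first bound in (6) therefore fails with probability at most 1/N, by Chebyshev's inequality.

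For the second, let U_j be V_j/ω_j multiplied by an independent sign. It is centered, has norm at most √D, and has covariance Σ ⪯ C₁I. Let U′_j be (C₁I − Σ)^{1/2} applied to an independent vector of signs. Both families (U_j ± U′_j)/√C₁ satisfy the hypotheses of (F3). Adding the two conclusions gives the second bound, except with probability 2/D. The bound on Σ_j|V_{ij}| follows from (6) by Cauchy–Schwarz.

Now put X_j = ⟨V_j,z⟩, u = C₂/τ and λ = u^{2/5}, where C₂ is a large constant. Call j *heavy* if |X_j| > u. By (5), this has probability at most C exp(−cλ). Put R = Nλ⁻⁶. The binomial tail bound shows that there are at least R heavy indices with probability at most

$$\big(C\lambda^6\exp(-c\lambda)\big)^R\le\exp(-c\lambda R/2)=\exp\big(-cN/(2u^2)\big).$$

If there are fewer, then on 𝒢

$$\sum_{\text{heavy}}\omega_j^2\le\lambda R+\lambda^{-5}\sum_j\omega_j^{12}\le CN/u^2 .$$

Cauchy–Schwarz and (6) then give Σ_heavy|X_j| ≤ CN/u < Nτ/3.

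The heavy part contributes at most EX₁²/u < τ/3 to the expectation. Finally, by Bernstein's inequality, the average of η_jX_j**1**{|X_j| ≤ u} deviates from its mean by τ/3 with probability at most 2exp(−cNτ²/(1+uτ)). Since uτ = C₂, the three estimates prove the lemma. ∎

### Proof of Theorem 3

Apply Lemma 5 with D = 2q. It gives the bound on the mean size of the weights.

Suppose that (R_ℓ) fails at x and (μ,e), for some ℓ ≤ t. Both neurons of coordinate i are correct when |f_i − y_i^{δ(μ,e)}| < 1/2. By Lemma 4, at least ℓ′ = ⌈ℓ/2⌉ coordinates therefore satisfy |f_i − Ef_i| ≥ 1/4. Hence some ζ ∈ {0,±1}^{2q} with ℓ′ nonzero entries has ⟨ζ, f − Ef⟩ ≥ ℓ′/4.

For fixed x, (μ,e) and ζ, take z = ζ/√ℓ′ and τ = ¼√(ℓ′/S) ≤ 1 in Lemma 5. The probability that this deviation occurs together with 𝒢 is at most 3exp(−cNℓ/S).

Since P ≤ n² and n ≤ (3n/ℓ)^ℓ, the number of choices of the condition, x and ζ is at most

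$$P\,(3n/\ell)^{2\ell}(3n/\ell)^{\ell}\le(3n/\ell)^{5\ell}.$$

If N ≥ CS log(n/ℓ), the probability that 𝒢 holds and (R_ℓ) fails is thus at most 3/n². Now S ≤ Ct(d + P/n). Taking ℓ = t proves the first assertion, and summing over ℓ ≤ t proves the second. ∎

To obtain (2), take for n the least admissible value that is at least √(Pt log(2P/t)). Then n is of this order and log(n/t) ≤ C log(2P/t). Since t log(2P/t) ≤ CP, every term of (1) is at most of this order too.

### Proof of Theorem 4

Let φ_i ≤ 1/2 be the fraction of patterns in which neuron i takes its less frequent value. Averaging the distance over pairs of patterns gives

$$\sum_i\varphi_i\ge2t(m-1)/m\ge3t/2.$$

For a successful permutation, let ε_i be the fraction of states on which the output of neuron i is wrong. Then Σε_i < t, so Σ(0.8φ_i − ε_i) > 0.2t. Some neuron therefore satisfies

$$\varphi_i\ge t/(4n)\qquad\text{and}\qquad\varepsilon_i\le0.8\,\varphi_i. \tag{7}$$

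Fix a neuron with φ = φ_i ≥ t/(4n), and fix its outputs on the m inputs. Let G be the set of states on which it outputs its less frequent value, and let T be the set on which it should do so. For uniform π, the set T is uniform among sets of size h = φm.

The second inequality in (7) implies |G| ≤ 1.8h and |T∩G| ≥ |G|/2 + 0.1h. Since E|T∩G| ≤ |G|/2, Hoeffding's inequality for sampling without replacement bounds its probability by exp(−0.02h). A union bound over the draws that fall in G also bounds it by 2^h(1.8φ)^{0.1h}. We use the second bound for small φ and the first otherwise. With g = t/n ≤ 1/4, the probability is at most

$$\exp\big(-ch\log(1/\varphi)\big)\le\exp\big(-c'mg\log(1/g)\big).$$

Let 𝒩 bound the number of output vectors available to one neuron. Since half of the permutations succeed,

$$\log(2n\mathcal N)\ge c\,m\,g\log(1/g). \tag{8}$$

*Real weights.* We may assume y = (M+1)/m ≤ 1, since otherwise the claim is immediate. Sauer's lemma gives log 𝒩 ≤ my log(3/y). Then (8) yields y log(3/y) ≥ cg log(1/g), and hence y ≥ cg.

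*Integer weights.* There are at most 2^{(J̄+2)M} weight vectors. For each, varying the threshold gives at most m + 1 ≤ 2^{n+1} output vectors. The left side of (8) is thus at most C_{J̄}M. ∎

To compare with (2), note that permutation schemes have P = 2m and all in-degrees equal to 2. The patterns of Theorem 3 then do not depend on π, and for large P averaging provides one draw of the RCNs that succeeds for half of the permutations. Our construction thus falls under Theorem 4. Since M ≥ n ≥ 4t, that theorem gives

$$(M/t)^2\ge c\,(P/t)\log(M/t),$$

and therefore M ≥ c√(Pt log(2P/t)).
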